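# Tractable Guarantees for Subspace Clustering: A Sharp $\sqrt{2\ln N}$ Threshold for Approximating the Inradius

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic guarantees for Sparse Subspace Clustering (SSC) and Low-Rank Sparse Subspace Clustering (LRSSC) depend on how well each subspace is represented by its samples. This is measured either by a singular value, which is easy to compute, or by an inradius, which is not. We determine how much of the inradius an efficient test can retain in the worst case. For every $\varepsilon>0$, it is NP-hard to approximate the inradius of the symmetric convex hull of $N$ unit vectors within a factor $(1-\varepsilon)\sqrt{2\ln N}$. This matches a classical semidefinite relaxation, including the leading constant. For LRSSC with $\ell_1$ weight $\lambda$, we merge the two measures into one. Its approximation threshold is $\sqrt{2\ln(N\min\{1,\lambda^2\})}$ whenever $\lambda$ is constant or equals $N^{-a}$ for a fixed $0<a<1/2$. The result also settles the order of approximability of the width of a point set, and shows that Boolean quadratic programming in $m$ variables is NP-hard to approximate within $(1-\varepsilon)\ln m$.

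## 1 Introduction

Data collected from several sources often lie near a *union of subspaces*, and subspace clustering asks which samples share a subspace. SSC [6] and Low-Rank Representation (LRR) [12] both write every sample as a combination of samples, penalizing the $\ell_1$ norm and the nuclear norm of the coefficients respectively. Wang, Xu and Leng [21] combined the two penalties in LRSSC.

Since the work of Soltanolkotabi and Candès [18], guarantees for SSC and its relatives have compared an incoherence with the *inradius* of a cluster [20, 21, 22]. Computing an inradius is NP-hard [8]. Wang, Xu and Leng drew attention to this obstacle and offered a second, tractable condition based on singular values [21, Remark 3]. That condition can be far weaker on skewed data. This leaves a basic question: *how much must a guarantee give up in order to be checkable?*

The question leads to an old gap in computational geometry, because the inradius is half the width of a symmetric point set. The relaxation of Nemirovski, Roos and Terlaky [16] approximates it within $(1+o(1))\sqrt{2\ln N}$. Brieden [2] ruled out constant factors. Varadarajan, Venkatesh, Ye and Zhang [19] ruled out $(\log N)^\delta$ for some small $\delta>0$, assuming that NP has no quasi-polynomial algorithms. We know of no stronger lower bound.

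In this paper, we close the gap under the assumption $\mathrm P\ne\mathrm{NP}$. The threshold is $\sqrt{2\ln N}$. We then follow it along the LRSSC path, where it decreases to a constant as $\lambda$ decreases to $N^{-1/2}$. As a by-product, the $O(\log m)$ approximation for Boolean quadratic programming [3, 16] is optimal up to a constant factor. The strongest earlier bound we know for that problem is $(\log m)^{1-o(1)}$ under quasi-polynomial reductions, due to Minzer and Zheng [13], improving on [1, 11].

## 2 Problem Setup

**Notations:** The data are unit vectors, and the cluster $X^{(\ell)}$ consists of $N_\ell$ samples from a $d_\ell$-dimensional subspace $\mathcal S_\ell$. When discussing one cluster we drop the index, so $X=[x_1,\dots,x_N]$ has columns in a $d$-dimensional subspace $\mathcal S$. Removing column $k$ gives $X_{-k}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_d$ for the $d$-th singular value. The inradius of $\mathrm{conv}(\pm X)$ inside $\mathcal S$ is
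$$r(X)=\min_{b\in\mathcal S,\ \|b\|=1}\|X^Tb\|_\infty .$$

**Method:** On the full data matrix $\mathbf X$, LRSSC solves
$$\min_C\ \|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad \mathbf X=\mathbf XC,\quad \mathrm{diag}(C)=0. \tag{1}$$
SSC corresponds to $\lambda=\infty$.

**Criterion of success:** The *Self-Expressiveness Property* (SEP) holds if no solution of (1) links samples from different subspaces. We call a condition *tractable* if its terms can be evaluated to any fixed relative accuracy in polynomial time. An algorithm approximates a positive quantity *within a factor* $\gamma$ if it returns a lower bound that is at least $1/\gamma$ times that quantity.

## 3 Theoretical Guarantees

### 3.1 The Deterministic Condition

We first recall the incoherence of [21]. Restricted to cluster $\ell$, problem (1) has the dual
$$\max_\Lambda\ \langle X^{(\ell)},\Lambda\rangle\quad\text{s.t.}\quad X^{(\ell)T}\Lambda=G+Z+D,\quad \|G\|\le1,\quad \|Z\|_\infty\le\lambda,\quad D\text{ diagonal}. \tag{2}$$

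**Definition 1** (Minimax incoherence [21]). *$\mu(X^{(\ell)})$ is the infimum of the numbers $\mu\ge 0$ for which some solution $\Lambda=[\nu_1,\nu_2,\dots]$ of (2) satisfies $|\langle\nu_k,x\rangle|\le\mu\|\mathrm{Proj}_{\mathcal S_\ell}\nu_k\|$ for all $k$ and all samples $x$ of other clusters.*

Theorem 1 of [21] gives SEP when every cluster satisfies one of
$$\mu(X^{(\ell)})<\frac{\lambda}{1+\lambda\sqrt{N_\ell}}\min_k\sigma_{d_\ell}(X^{(\ell)}_{-k}),\qquad \mu(X^{(\ell)})<\frac{\lambda}{1+\lambda}\min_k r(X^{(\ell)}_{-k}). \tag{3}$$
Both right-hand sides are lower bounds on a single quantity.

**Definition 2** ($\lambda$-radius). *Let $|\cdot|_\lambda$ be the norm whose unit ball is $B_\infty+\lambda^{-1}B_2$, the sum of the cube $[-1,1]^N$ and a Euclidean ball. Put*
$$R_\lambda(X)=\min_{b\in\mathcal S,\ \|b\|=1}|X^Tb|_\lambda,\qquad N_\lambda=N\min\{1,\lambda^2\}.$$

Thus $R_\infty=r$, and $\frac{\lambda}{1+\lambda}r\le R_\lambda\le r$.

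**Definition 3** (Semidefinite radius). *$s_\lambda(X)^2$ is the minimum of $t\ge0$ over matrices $W\succeq0$ on $\mathcal S$ and numbers $q_i\ge0$ such that*
$$\mathrm{tr}\,W=1,\qquad x_i^TWx_i\le(\sqrt t+\sqrt{q_i})^2\ \text{ for all }i,\qquad \textstyle\sum_iq_i\le t/\lambda^2 .$$

Since $(\sqrt t+\sqrt q)^2=t+q+2\sqrt{tq}$, this is a semidefinite program.

**Theorem 1** (A tractable guarantee). *(a) For $0<\lambda<\infty$, SEP holds if*
$$\mu(X^{(\ell)})<\min_kR_\lambda(X^{(\ell)}_{-k})\quad\text{for all }\ell. \tag{4}$$
*(b) For every $X$ and every $0<\lambda\le\infty$,*
$$\frac{\sigma_d(X)}{\sqrt N+1/\lambda}\ \le\ s_\lambda(X)\ \le\ R_\lambda(X)\ \le\ \sqrt{2\ln(1+N_\lambda)+6}\ \,s_\lambda(X).$$

Replacing $R_\lambda$ by $s_\lambda$ in (4) therefore makes its right-hand side tractable. The resulting condition contains the first condition of (3), and contains the second up to the factor in (b). Part (a) follows the duality argument of [21]. Part (b) extends the Gaussian rounding of [16], which covers $\lambda=\infty$.

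**Example 1** (Skewed data). Let $d\ge2$, and let $X$ consist of $e_2,\dots,e_d$ and $N-d+1$ copies of $e_1$. Then $\sigma_d/\sqrt N=N^{-1/2}$, whereas $s_\infty=r=d^{-1/2}$.

### 3.2 Hardness Results

Our main result is that the loss in Theorem 1 cannot be reduced asymptotically.

**Theorem 2** (Inradius). *Fix $\varepsilon>0$. Given rational unit vectors $x_1,\dots,x_N$ spanning $\mathbb R^d$ and a number $\rho>0$ with $\rho^2$ rational, it is NP-hard to distinguish*
$$r(X)\le\rho\qquad\text{from}\qquad r(X)\ge(1-\varepsilon)\sqrt{2\ln N}\,\rho .$$
*The reduction is deterministic and runs in polynomial time.*

Here is the idea. In a Label Cover instance, the neighbors of a vertex are supposed to agree on its color. We build a sample as a *patchwork*: we split the colors into buckets, and each bucket takes its coordinates, with signs, from a neighbor of its own.

If the neighbors agree, the indicator vector of their labels meets only one patch, so its inner product with every sample is at most one in absolute value. If the instance is far from satisfiable, every direction without an exceptionally heavy block has its mass spread over all the buckets of some vertex. Its inner product with a random patchwork is then a sum of many independent symmetric terms. Such a sum reaches essentially the Gaussian maximum $\sqrt{2\ln N}$. The supplementary material makes this precise and removes the randomness.

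Several ingredients have precedents. The contrast between a single sign and a Gaussian sum drives the hardness of $\ell_p$ problems for fixed $p$ [4, 9, 10]. Combining many disagreeing neighbors recalls Feige's set cover reduction [7]. Derandomization by hashing into blocks appears in [15, 17].

**Theorem 3** (LRSSC). *Fix $\varepsilon>0$. Let $\lambda$ be a constant in $(0,\infty]$, or let $\lambda=N^{-a}$ for a constant $0<a<1/2$. For unit-norm $X$, it is NP-hard to approximate $R_\lambda(X)$ within $(1-\varepsilon)\sqrt{2\ln N_\lambda}$. The same holds for $\min_kR_\lambda(X_{-k})$.*

**Remark 1** (From SSC to LRR). At $\lambda=N^{-a}$ the threshold is $\sqrt{2(1-2a)\ln N}$. For $\lambda\le N^{-1/2}$, the singular value bound is already within a factor 2 of $R_\lambda$, because $R_\lambda\le\lambda\sigma_d$.

One might hope to avoid the inradius by measuring representation in another way. For SSC guarantees that cover unseen samples, this does not help.

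**Definition 4** (Tolerance). *A matrix $X$ spanning $\mathcal S$* tolerates *coherence $t\in(0,1]$ if the following holds. Take any finite set $Y$ of unit vectors, in any Euclidean space containing $\mathcal S$, with $\|\mathrm{Proj}_{\mathcal S}\,y\|<t$ for all $y\in Y$. Then for every $x\in\mathcal S$, every minimizer of $\|c\|_1$ subject to $[X\ Y]c=x$ vanishes on $Y$.*

**Corollary 1** (SSC). *$X$ tolerates $t$ if and only if $t\le r(X)$. Suppose that a polynomial-time algorithm always outputs a tolerated coherence $\hat r(X)$. Unless $\mathrm P=\mathrm{NP}$, for every $\varepsilon\in(0,1)$ there are infinitely many unit-norm $X$ with*
$$\hat r(X)\le\frac{r(X)}{(1-\varepsilon)\sqrt{2\ln N}}.$$

The "if" part of the first sentence is standard [18, 22].

## 4 Width and Quadratic Programming

The *width* of a point set is the least distance between two parallel hyperplanes enclosing it. *Boolean quadratic programming* asks for the maximum of $\sum_{i\ne j}a_{ij}z_iz_j$ over $z\in\{\pm1\}^m$.

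**Corollary 2.** *For every $\varepsilon>0$, it is NP-hard to approximate*

*(a) the width of $N$ points, with the dimension part of the input, within $(1-\varepsilon)\sqrt{2\ln N}$;*

*(b) Boolean quadratic programming within $(1-\varepsilon)\ln m$.*

Factors $O(\sqrt{\log N})$ and $O(\log m)$ are achievable [3, 16, 19], so both bounds have the optimal order. We do not claim that the constant in (b) is optimal.

## 5 Practical issues

### 5.1 Using the semidefinite radius

By the minimax theorem,
$$s_\infty(X)=\max\Big\{\sigma_d\big(X\,\mathrm{diag}(w)^{1/2}\big):\ w\ge0,\ \textstyle\sum_iw_i=1\Big\}.$$
Uniform weights give the singular value bound of [21]. So for SSC, that bound becomes asymptotically optimal in the worst case once the samples may be reweighted.

Adding samples from $\mathcal S$ cannot decrease $s_\lambda$. A value computed on part of a cluster therefore remains a valid lower bound as the cluster grows.

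### 5.2 Scope of the hardness results

The hardness concerns guarantees. Problem (1) itself is convex, and on a fully labelled data set one can solve it and inspect the solution.

Our instances are worst-case, and $N$ is a polynomial whose degree depends on $\varepsilon$. For finite $\lambda$, Theorem 3 concerns condition (4), which we do not claim is necessary for SEP.

## 6 Conclusion and future work

We showed that a factor $\sqrt{2\ln N}$ is the worst-case price of a tractable inradius condition, and traced how the nuclear norm lowers this price for the $\lambda$-radius. It remains open to find the threshold when $N$ is nearly linear in $d$, and to find the optimal constant for Boolean quadratic programming.

---

# Supplementary material

Section A proves the tractable guarantee, Section B proves the main hardness theorem, and Section C derives its consequences.

## A Proof of Theorem 1 (the tractable guarantee)

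### A.1 Constructing the dual certificate

Condition (4) forces each $X^{(\ell)}_{-k}$ to span $\mathcal S_\ell$. So the restriction of (1) to each cluster is feasible, and strong duality holds because its constraints are linear.

Choose a solution $\Lambda^{(\ell)}$ of (2) that satisfies Definition 1 with some $\mu<\min_kR_\lambda(X^{(\ell)}_{-k})$. Column $k$ of the constraint in (2), with its diagonal entry removed, gives $|X_{-k}^{(\ell)T}\nu_k|_\lambda\le\lambda$. Hence
$$\|\mathrm{Proj}_{\mathcal S_\ell}\nu_k\|\le\lambda/R_\lambda(X^{(\ell)}_{-k}),$$
and so $|\langle\nu_k,x\rangle|<\lambda$ for all samples $x$ of other clusters.

Let $\Lambda=[\Lambda^{(1)},\Lambda^{(2)},\dots]$. Then $\mathbf X^T\Lambda=G+Z+D$, where $G$ is block diagonal with $\|G\|\le1$, and $D$ is diagonal. Moreover $|Z_{ij}|\le\lambda$, strictly outside the diagonal blocks. Every feasible $C$ therefore obeys
$$\langle\mathbf X,\Lambda\rangle=\langle C,G\rangle+\langle C,Z\rangle\le\|C\|_*+\lambda\|C\|_1,$$
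strictly if $C$ links two clusters. The block diagonal matrix of the restricted solutions attains equality. This proves (a).

### A.2 Lower bounds on the radius

Let $(W,t,q)$ be optimal in Definition 3. Put $s=\sqrt t$ and $a_i=(x_i^TWx_i)^{1/2}$. Since $a_i\le s+\sqrt{q_i}$, we have $|a|_\lambda\le s$. Thus
$$\sigma_d(X)\le\big(\mathrm{tr}\,WXX^T\big)^{1/2}=\|a\|\le s(\sqrt N+1/\lambda).$$
If $b$ attains $R_\lambda$, then $W=bb^T$, $t=R_\lambda^2$, $q_i=(|\langle x_i,b\rangle|-R_\lambda)_+^2$ is feasible. Hence $s\le R_\lambda$.

### A.3 Gaussian rounding

For the optimal $W$, let $g\sim N(0,W)$. Write $\langle x_i,g\rangle=a_i\zeta_i$ with standard normal variables $\zeta_i$, which may be dependent. Since $\mathbb E\|g\|^2=1$,
$$R_\lambda^2\le\mathbb E|X^Tg|_\lambda^2 .$$
We use $\Pr(|\zeta_i|>u)\le e^{-u^2/2}$ in two ways.

First, $|X^Tg|_\lambda\le s\max_i|\zeta_i|$, so
$$R_\lambda^2\le s^2\int_0^\infty\min\{1,Ne^{-u/2}\}\,du=s^2(2\ln N+2).$$
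This settles $\lambda\ge1$.

For $\lambda<1$, let $\gamma^2=2\ln(1+\lambda^2N)$. Clipping a vector $z$ at level $\gamma s$ shows that
$$|z|_\lambda^2\le\gamma^2s^2+\lambda^2\sum_i(|z_i|-\gamma s)_+^2.$$
We also have $(a_i|\zeta_i|-\gamma s)_+\le s(|\zeta_i|-\gamma)_++\sqrt{q_i}|\zeta_i|$ and $\mathbb E(|\zeta_i|-\gamma)_+^2\le2e^{-\gamma^2/2}$. Therefore
$$R_\lambda^2\le\gamma^2s^2+4s^2\lambda^2Ne^{-\gamma^2/2}+2\lambda^2\sum_iq_i\le s^2(\gamma^2+6).\qquad\square$$

## B Proof of Theorem 2 (the hardness result)

Throughout, $0<\varepsilon\le1/10$. We prove the theorem with $3\varepsilon$ in place of $\varepsilon$.

### B.1 Label Cover

An instance consists of a bipartite multigraph $(\mathcal V,\mathcal U,\mathcal E)$, a set $\mathcal A$ of *labels*, a set $\Sigma$ of *colors*, and a map $\pi_e:\mathcal A\to\Sigma$ for each edge. An assignment of labels $a_v$ to $\mathcal V$ and colors $c_u$ to $\mathcal U$ satisfies the edge $e=(v,u)$ if $\pi_e(a_v)=c_u$. The *value* is the largest fraction of edges satisfied by one assignment.

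**Lemma B.1** (Moshkovitz–Raz [14], Dinur–Steurer [5]). *For every $\alpha>0$, there is a polynomial-time reduction from 3SAT formulas $\varphi$ to biregular Label Cover instances, with graph and alphabets of size polynomial in $|\varphi|$. The value is $1$ if $\varphi$ is satisfiable, and at most $(\ln|\varphi|)^{-\alpha}$ otherwise.*

Reference [14] gives this for some $\alpha>0$. By [5], a constant number of parallel repetitions gives any $\alpha$. We take $\alpha=5$ and assume that $|\varphi|$ is large.

### B.2 A small family of patchworks

Let $\Omega$ be a finite set with the uniform distribution. A *patchwork* is a map $\omega:[B]\to\Omega\cup\{\circ\}$, where $\circ$ is a blank. We call the elements of $[B]$ *buckets*. Every function on $\Omega$ is extended by $f(\circ)=0$. A function is *symmetric* if $f$ and $-f$ have the same distribution on $\Omega$.

**Lemma B.2.** *There are constants $H$ and $C$, depending only on $\varepsilon$, with the following property. For every $\Omega$ and every power of two $B\ge H$, there is a list $\mathcal P$ of patchworks with*
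$$|\mathcal P|\le(B|\Omega|)^C\exp\big((1+\varepsilon)\varepsilon^2B/2\big),$$
*constructible in time polynomial in this bound, such that all symmetric $f_1,\dots,f_B$ with $\mathbb Ef_\beta^2\ge1$ satisfy*
$$\max_{\omega\in\mathcal P}\sum_{\beta=1}^Bf_\beta(\omega_\beta)\ge(1-\varepsilon)\varepsilon B .$$

*Proof.* Fix a power of two $\tau_0\ge96/\varepsilon$ such that $(1+3\ln\tau)/\tau\le\varepsilon^2/2$ for all $\tau\ge\tau_0$. Then fix a power of two $H$ so large that, with $\eta=2\tau_0\sqrt H$,
$$\sqrt H\ge8\tau_0/\varepsilon^2,\qquad \tfrac38\exp(\varepsilon^3H/4-\eta)\ge\ln H. \tag{B.1}$$
The list has two parts.

**Sparse patchworks.** Choose a prime $p$ with $B^2|\Omega|\le p\le2B^2|\Omega|$. Fix a map $\phi:\mathbb F_p\to\Omega$ whose fibers all have size at least $p/(2|\Omega|)$. For each power of two $\tau\in[\tau_0,B]$ and each $(y,y')\in\mathbb F_p^2$, form the *menu*
$$\big(\phi(y+iy')\big)_{1\le i\le\tau^2}.$$
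Include every patchwork that has exactly $B/\tau$ non-blank entries, all from this menu. For each $\tau$ there are at most $p^2(e\tau^3)^{B/\tau}\le p^2e^{\varepsilon^2B/2}$ of them.

**Dense patchworks.** Split the buckets into $B/H$ groups of size $H$, and let
$$M=\big\lfloor\exp\big((1+\varepsilon)\varepsilon^2H/2\big)\big\rfloor.$$
For every table $\xi\in\Omega^{M\times H}$, include every patchwork that fills each group with some row of $\xi$. There are at most $|\Omega|^{MH}M^{B/H}$ of them.

Since $MH$ is a constant, the size bound follows. Let $D$ denote the maximum in the lemma. We may assume $D<B$. Put $g_\beta=f_\beta/(\mathbb Ef_\beta^2)^{1/2}$.

**Step 1: large values carry little variance.** Fix $\tau$. For every menu, fewer than $B/\tau$ buckets $\beta$ have a menu entry with $g_\beta>\tau$. Otherwise a sparse patchwork would have sum greater than $B$. Every element of $\Omega$ lies on some menu, so taking $\tau=B$ and using symmetry shows that $|g_\beta|\le B$ everywhere.

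Let $P_\beta=\Pr(g_\beta>\tau)\le\tau^{-2}$. The entries of a random menu are pairwise independent. The number of them with $g_\beta>\tau$ has mean $\kappa\ge\tau^2P_\beta/2$ and second moment at most $\kappa+\kappa^2$. This number is therefore positive with probability at least
$$\frac{\kappa}{1+\kappa}\ge\frac{\tau^2P_\beta}3 .$$
Summing over $\beta$ gives $\sum_\beta P_\beta\le3B/\tau^3$. By symmetry and a dyadic decomposition,
$$\sum_\beta\mathbb E\big[g_\beta^2\,\mathbf 1\{|g_\beta|>\tau_0\}\big]\le\sum_\tau(2\tau)^2\,\frac{6B}{\tau^3}\le\frac{48B}{\tau_0}\le\frac{\varepsilon B}2 .$$
So the truncations $\bar g_\beta=g_\beta\mathbf 1\{|g_\beta|\le\tau_0\}$ satisfy
$$\sum_\beta\mathbb E\bar g_\beta^2\ge(1-\varepsilon/2)B. \tag{B.2}$$

**Step 2: a tail bound for one group.** This is Cramér's change of measure. Fix a group and number its buckets $1,\dots,H$. For independent uniform $\xi_j\in\Omega$, let
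$$S=\sum_j\bar g_j(\xi_j),\qquad v_j=\mathbb E\bar g_j^2\le1,\qquad V=\sum_jv_j\le H .$$
We claim that
$$\Pr(S\ge\varepsilon V-\eta)\ge\tfrac34\exp\big(-(1+\varepsilon/2)\varepsilon^2H/2-\eta\big). \tag{B.3}$$

This is clear if $V=0$, so let $V>0$. For $0\le\theta\le3\varepsilon$, symmetry and the inequality $\ln(1+x)\ge x/(1+x)$ give
$$\ln\mathbb Ee^{\theta S}\ge\sum_j\ln(1+\theta^2v_j/2)\ge\frac{\theta^2V}{2+9\varepsilon^2}.$$
On this interval, the function $\psi(\theta)=\theta\varepsilon V-\ln\mathbb Ee^{\theta S}$ therefore obeys
$$\psi(\theta)\le V\Big(\theta\varepsilon-\frac{\theta^2}{2+9\varepsilon^2}\Big)\le\frac{(2+9\varepsilon^2)\varepsilon^2V}4\le\frac{(1+\varepsilon/2)\varepsilon^2H}2 .$$
The first inequality shows that $\psi(3\varepsilon)<0$. Also $\psi(0)=0$ and $\psi'(0)>0$. Hence $\psi'(\theta)=0$ for some $\theta\in(0,3\varepsilon)$.

Consider the law with density proportional to $e^{\theta S}$. Under it, $S$ has mean $\varepsilon V$, and its summands remain independent and bounded by $\tau_0$. By Chebyshev's inequality, $|S-\varepsilon V|\le\eta$ with probability at least $3/4$. Returning to the original law multiplies this probability by at least $e^{-\psi(\theta)-\theta\eta}$. Since $\theta<1$, (B.3) follows.

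**Step 3: choosing the best row.** Let $S_1,\dots,S_M$ be independent copies of $S$. By (B.3) and (B.1), $M\Pr(S\ge\varepsilon V-\eta)\ge\ln H$. So $\max_iS_i<\varepsilon V-\eta$ has probability at most $1/H$. As $S_i\ge-H\tau_0$ always,
$$\mathbb E\max_iS_i\ge\varepsilon V-\eta-(1+\tau_0)\ge\varepsilon V-2\eta .$$

For a uniformly random table, $\mathbb E\max_i\sum_jf_j(\xi_{ij})$ is at least as large. To see this, condition on all the values $|f_j(\xi_{ij})|$, which leaves independent random signs. The expected maximum is convex and even in the coefficient of each sign, hence nondecreasing in its absolute value. Passing from $f_j$ to $\bar g_j$ multiplies each coefficient by a factor in $[0,1]$ determined by the conditioning.

Each group may choose its own row. Summing over groups and using (B.2) and (B.1),
$$D\ge\varepsilon(1-\varepsilon/2)B-\frac{2\eta B}H\ge(1-\varepsilon)\varepsilon B.\qquad\square$$

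### B.3 Constructing the samples

Take the instance of Lemma B.1. Let $B$ be the least power of two that is at least $K\ln|\varphi|$, where the constant $K$ is fixed below. We use two standard families.

- $\mathcal W$ is a list of at most $4|\mathcal A|$ vectors $\sigma\in\{\pm1\}^{\mathcal A}$, invariant under negation, with $\mathbb E\,\sigma\sigma^T=I$. One may take the signed rows of a Sylvester–Hadamard matrix, restricted to $|\mathcal A|$ columns.
- $\mathcal H$ is a list of at most $(2B|\Sigma|)^2$ maps $h:\Sigma\to[B]$ whose values are uniform and pairwise independent. One may take affine maps over a binary field and keep $\log_2B$ output bits.

The coordinates are indexed by $\mathcal V\times\mathcal A$, with standard basis $\mathbf e_{v,a}$. Let $\mathcal E(u)$ be the set of edges at $u\in\mathcal U$, and let $v(e)$ be the endpoint of $e$ in $\mathcal V$. Apply Lemma B.2 to $\Omega_u=\mathcal E(u)\times\mathcal W$ to obtain $\mathcal P_u$.

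The matrix $X_0$ has two kinds of columns.

1. For $v\in\mathcal V$ and $\sigma\in\mathcal W$, the *block sample* $\sum_a\sigma_a\mathbf e_{v,a}$.
2. For $u\in\mathcal U$, $h\in\mathcal H$ and $\omega\in\mathcal P_u$, the *patchwork sample*
$$x(u,h,\omega)=\sum_{\beta:\ \omega_\beta=(e,\sigma)\ne\circ}\ \ \sum_{a:\ h(\pi_e(a))=\beta}\sigma_a\,\mathbf e_{v(e),a}.$$

The block samples span the space. All entries are integers of absolute value at most $B$.

Let $N$ be 64 times the number of columns, which will be the final count after Section B.6. Then
$$\ln N\le(1+\varepsilon)\varepsilon^2B/2+C'\ln(B|\varphi|),$$
where $C'$ depends on $\varepsilon$ but not on $K$. Fix $K$ large enough that, for all large $|\varphi|$,
$$2\ln N\le(1+2\varepsilon)\varepsilon^2B. \tag{B.4}$$
Since $B=O(\ln|\varphi|)$, the construction takes polynomial time.

### B.4 The satisfiable case

Let $(a_v),(c_u)$ satisfy all edges, and put $b=\sum_v\mathbf e_{v,a_v}$. Each block sample has inner product $\pm1$ with $b$.

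For every $e\in\mathcal E(u)$ we have $\pi_e(a_{v(e)})=c_u$. So only the bucket $\beta=h(c_u)$ contributes to $\langle x(u,h,\omega),b\rangle$, and it contributes $0$ or $\pm1$. Hence
$$r(X_0)\le|\mathcal V|^{-1/2}. \tag{B.5}$$

### B.5 The unsatisfiable case

The value $\delta$ of the instance is at most $(\ln|\varphi|)^{-5}$, so $\delta\le\varepsilon^2/B^4$ for large $|\varphi|$. Let $b=(b_v)_{v\in\mathcal V}$ be any vector with $\|b\|^2=|\mathcal V|$. We find a sample $x$ with
$$\langle x,b\rangle\ge(1-\varepsilon)^{3/2}\varepsilon\sqrt B. \tag{B.6}$$

If some $\|b_v\|^2>B$, a block sample works, because $\mathbb E_\sigma\langle\sigma,b_v\rangle^2=\|b_v\|^2$. So assume $\|b_v\|^2\le B$ for all $v$.

Define the mass of color $c$ at $u$, and two sums, by
$$m_u(c)=\mathbb E_{e\in\mathcal E(u)}\sum_{a:\ \pi_e(a)=c}b_{v(e),a}^2,\qquad T_u=\sum_cm_u(c),\qquad Q_u=\sum_cm_u(c)^2 .$$
Then $T_u\le B$. By biregularity, $\mathbb E_uT_u=1$.

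**The mass is spread over many colors.** Independently, give each $v$ the label $a$ with probability $b_{v,a}^2/B$, and each $u$ the color $c$ with probability $m_u(c)/B$. Assign the remaining probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_uQ_u/B^2$. Therefore
$$\mathbb E_u\sqrt{Q_u}\le B\sqrt\delta\le\varepsilon/B .$$
Fix a vertex $u$ with $T_u/B-\sqrt{Q_u}\ge(1-\varepsilon)/B$.

**The mass is spread over all buckets.** By pairwise independence,
$$\mathbb E_h\sum_\beta\Big(\sum_{c:\ h(c)=\beta}m_u(c)-\frac{T_u}B\Big)^2\le Q_u .$$
Fix $h$ for which the sum of squares is at most $Q_u$. Every bucket then has mass at least $T_u/B-\sqrt{Q_u}\ge(1-\varepsilon)/B$.

**Applying Lemma B.2.** On $\Omega_u$ define
$$f_\beta(e,\sigma)=\sum_{a:\ h(\pi_e(a))=\beta}\sigma_a\,b_{v(e),a}.$$
This function is odd in $\sigma$, hence symmetric. Its second moment is the mass of bucket $\beta$. Moreover,
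$$\langle x(u,h,\omega),b\rangle=\sum_\beta f_\beta(\omega_\beta).$$
Lemma B.2, applied to $\sqrt{B/(1-\varepsilon)}\,f_\beta$, gives (B.6).

Combining (B.6) with (B.4),
$$r(X_0)\ge\frac{(1-\varepsilon)^{3/2}}{\sqrt{1+2\varepsilon}}\sqrt{\frac{2\ln N}{|\mathcal V|}}\ge(1-3\varepsilon)\sqrt{\frac{2\ln N}{|\mathcal V|}}. \tag{B.7}$$

### B.6 Normalizing the samples

Let $r_0=r(X_0)$ and $L=5B|\mathcal V||\mathcal A|$. Every column $x$ has $\|x\|\le L/5$, so also $r_0\le L/5$.

By Lagrange's four-square theorem, there is $y\in\mathbb Z^4$ with $\|y\|^2=L^2-\|x\|^2$. Exhaustive search finds it in polynomial time, and $\|y\|\ge4r_0$. Replace $x$ by the 64 vectors $(x,y')$, where $y'$ runs over all cyclic shifts and sign changes of $y$. Each has norm $L$.

This does not change the inradius. Directions $(b,0)$ show that it is at most $r_0$. Conversely, given $(b,z)$, choose $x$ with $|\langle x,b\rangle|\ge r_0\|b\|$. A suitable shift and choice of signs gives
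$$|\langle(x,y'),(b,z)\rangle|\ge r_0\|b\|+\|y\|_\infty\|z\|_\infty\ge r_0\|b\|+\tfrac14\|y\|\|z\|\ge r_0\|(b,z)\| .$$

Divide all the vectors by $L$ and set $\rho=1/(L\sqrt{|\mathcal V|})$. Equations (B.5) and (B.7) now give Theorem 2. $\square$

## C Other results and proofs

In this section $(X,\rho)$ is an instance of Theorem 2 with $N$ columns, and $\gamma=(1-\varepsilon)\sqrt{2\ln N}$.

### C.1 Proof of Theorem 3

Let $X'$ repeat each column $J$ times. Here $J\ge2$ is the least integer with $\lambda\sqrt{J-1}\ge1/\varepsilon$, where $\lambda$ is evaluated at the new size $N'=JN$. This $J$ is polynomial in $N$, because $\lambda$ is constant or $a<1/2$.

Since $\lambda$ is nonincreasing in $J$, minimality gives $\min\{1,\lambda^2\}J\le\varepsilon^{-2}+2$. Hence
$$N\le N'_\lambda\le(\varepsilon^{-2}+2)N .$$

Suppose an entry of $z$ of largest absolute value occurs at least $J-1$ times, and let $T=|z|_\lambda$. Then $\sqrt{J-1}\,(\|z\|_\infty-T)\le T/\lambda$, so $T\le\|z\|_\infty\le(1+\varepsilon)T$. Thus $R_\lambda(X')$ and every $R_\lambda(X'_{-k})$ lie between $r(X)/(1+\varepsilon)$ and $r(X)$.

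The two cases of Theorem 2 remain separated by a factor
$$\frac{\gamma}{1+\varepsilon}\ge(1-2\varepsilon-o(1))\sqrt{2\ln N'_\lambda}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

### C.2 Proof of Corollary 1

Let $X$ now be any unit-norm matrix spanning $\mathcal S$, and put $r=r(X)$.

Suppose $t\le r$. For each $y\in Y$ we can write $\mathrm{Proj}_{\mathcal S}\,y=Xc_y$ with $\|c_y\|_1<1$. Project the equation $[X\ Y]c=x$ onto $\mathcal S$ and substitute these expressions. If $c$ uses $Y$, this yields a strictly cheaper representation.

Suppose instead that $r<\mu<t$. Choose a unit vector $b\in\mathcal S$ with $\|X^Tb\|_\infty=r$, and a unit vector $e\perp\mathcal S$. Put
$$y_\pm=\mu b\pm\sqrt{1-\mu^2}\,e.$$
Then $b=(y_++y_-)/(2\mu)$ has cost $1/\mu$. Any representation $Xc=b$ satisfies $1=\langle X^Tb,c\rangle\le r\|c\|_1$, so it costs more. Thus $X$ does not tolerate $t$.

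Consequently $\hat r\le r$. If the inequality of the corollary failed on all but finitely many inputs, comparing $\hat r(X)$ with $\rho$ would decide the problem of Theorem 2. $\square$

### C.3 Proof of Corollary 2

The $2N$ points $\pm x_i$ have width $2r(X)$, which gives (a).

For (b), first test whether $XX^T\succeq\rho^2I$. If not, then $r\le\sigma_d<\rho$ and the instance is decided. Otherwise, for $y\in\mathbb R^N$ define
$$b(y)=(XX^T)^{-1}Xy,\qquad F(y)=\rho^2\|b(y)\|^2-\|y-X^Tb(y)\|^2 .$$
The matrix of the quadratic form $F$ is rational and has eigenvalues in $[-1,1]$.

If $r\le\rho$, take a unit vector $b$ attaining $r$. Then $y=X^Tb/\rho$ lies in $[-1,1]^N$ and $F(y)=1$.

If $r\ge\gamma\rho$, take any $y\in[-1,1]^N$ and put $\Delta=\|y-X^Tb(y)\|$. Then $\gamma\rho\|b(y)\|\le\|X^Tb(y)\|_\infty\le1+\Delta$, so
$$F(y)\le\frac{(1+\Delta)^2}{\gamma^2}-\Delta^2\le\frac1{\gamma^2-1}.$$

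Finally, let $J=N\lceil\ln N\rceil^2$. Substitute $y_i=\frac1J\sum_{j\le J}z_{ij}$ and delete all terms $z_{ij}^2$. On $[-1,1]^{NJ}$, the deletion changes the value by at most $N/J\le(\ln N)^{-2}$. The resulting form is multilinear, so its maximum over this cube is attained at a Boolean point.

The form has $m=NJ$ variables, and $\ln m=(2+o(1))\ln N$. The two cases are therefore separated by a factor
$$(1-o(1))\gamma^2=(1-o(1))(1-\varepsilon)^2\ln m .$$
Since $\varepsilon$ is arbitrary, (b) follows. $\square$
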